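# Signed n-step cutset inequalities: exact facet conditions for multi-module capacitated network design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network design problems in which capacity comes in modules of several sizes are commonly strengthened by cutset inequalities. Luo and Kianfar introduced the $n$-step cutset inequalities. They proved the general form facet-defining for one commodity, when all module sizes serve as parameters and obey a restrictive arithmetic condition. We embed these inequalities in a larger family, the *signed* $n$-step cutset inequalities. For directed networks we give a necessary and sufficient facet condition for every member whose parameters are module sizes and which has capacity terms in both directions of the cut. The result allows any number of commodities, arbitrary remaining module sizes and pre-installed capacities. With one commodity the condition always holds. We also characterize the facet-defining $n$-step flow cutset inequalities with such parameters, and show that facet recognition is NP-hard for capacity cutset inequalities. For divisible module sizes we prove a converse: every facet of cutset form belongs to the new family, provided that the arcs in each direction are split into two nonempty parts and the aggregated demands have a common sign. Sufficient facet conditions are given for undirected and bidirected networks.

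**Keywords.** Network design; Cutting planes; Cutset polyhedron; $n$-Step MIR; Multi-commodity flow; Divisible capacities

## 1 Introduction

Communication and transportation networks are expanded by purchasing equipment in a few standard sizes. The *multi-module capacitated network design* (MMND) problem asks how many modules of each size to place on each link, and how to route the demand, at least cost.

Let $G=(V,A)$ be a directed graph and $Q$ a set of commodities. Node $v$ has net demand $d_v^q$ for commodity $q$, with $\sum_v d_v^q=0$. The module sizes are $C_1>\dots>C_M>0$, and arc $a$ has pre-installed capacity $g_a\ge0$. All data are rational. With flows $x_a^q\ge0$ and module counts $y_t^a\in\mathbb Z_+$, the constraints are

$$\sum_{a\text{ entering }v}x_a^q-\sum_{a\text{ leaving }v}x_a^q=d_v^q,\qquad v\in V,\ q\in Q,\tag{1}$$

$$\sum_{q\in Q}x_a^q\le c_a(y):=g_a+\sum_{t=1}^M C_ty_t^a,\qquad a\in A.\tag{2}$$

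We denote the convex hull of the solutions by $Y$.

Many strong inequalities for $Y$ come from a single cut; see the survey [3]. Magnanti and Mirchandani [13] studied such inequalities in the capacity variables. Bienstock and Günlük [5] and Chopra et al. [6] added flow variables. Atamtürk [2] described the cutset polyhedron for one commodity and one module, and extended its inequalities to several commodities and arbitrary module sizes. Raack et al. [15] treated the directed, undirected and bidirected models together. The inequalities with flow variables in these papers use one step of mixed integer rounding (MIR).

Luo and Kianfar [12] used the $n$-step MIR function of Kianfar and Fathi [10], which extends the 2-step MIR of [7], to obtain the $n$-step cutset inequalities. Their main facet theorem requires one commodity, $n=M$, and a set of conditions that includes $C_1-C_2\le C_M$ when $M\ge2$. This excludes every divisible set of three or more sizes, as well as all six module sets in their experiments. They leave the multi-commodity case open. Table 1 compares the results.

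Table 1: Facet results for cutset inequalities with capacity terms in both directions

| Reference | Steps | Restriction on module sizes | Commodities |
|---|---|---|---|
| [2, 15] | $n=1$ | none | any number |
| [12] | $n=M$ | MIR conditions (4), and (7) | one |
| This paper | any $n\le M$, with signs | only the $n$ chosen sizes, by Definition 1 | any number |

The contributions of this paper are the following.

- We define the signed $n$-step cutset inequalities, in which each rounding step after the first has a direction. The inequalities of [12] with nonzero last remainder are those with all steps up (Theorem 1).
- When the parameters are module sizes and there are capacity terms in both directions, we determine exactly which of these inequalities are facets (Theorem 2). This contains the main theorem of [12].
- For parameters that are module sizes, we do the same for $n$-step flow cutset inequalities (Theorem 3). For capacity cutset inequalities the question is NP-hard (Proposition 1).
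- For divisible sizes, we describe the convex hull of the knapsack set in which each size occurs with both signs (Theorem 4). For positive coefficients the hull is known [14, 16], and its inequalities are related to $n$-step MIR in [9]. Under the assumptions of Theorem 5, we deduce that our family contains all facets of cutset form. One choice of arcs and commodities yields up to $(3^M-1)/2$ facets, of which $2^M-1$ have all steps up.
- We give sufficient conditions for the undirected and bidirected models (Theorem 6). With Theorem 2 and Lemma 3, this answers the multi-commodity question of [12] for all three models.

Section 2 collects background. Section 3 defines the inequalities, and Section 4 characterizes facets. Section 5 treats divisible sizes, Section 6 treats the other two models, and Section 7 concludes.

## 2 Necessary background

### 2.1 Cutset polyhedra

Fix $\emptyset\ne U\subsetneq V$. Let $A^+$ and $A^-$ be the sets of arcs entering and leaving $U$, and let $d^q=\sum_{v\in U}d_v^q$. For $K\subseteq Q$ and an arc set $B$, we write $d^K$, $x_a^K$, $x^K(B)$, $y_t(B)$ and $g(B)$ for the corresponding sums.

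The *cutset polyhedron* $P$ is the convex hull of the points $(x,y)\ge0$, indexed by the arcs of the cut and with $y$ integral, that satisfy (2) and

$$x^q(A^+)-x^q(A^-)=d^q,\qquad q\in Q.\tag{3}$$

We assume $A^+\neq\emptyset$. If $A^-=\emptyset$, we also assume that every $d^q$ is positive, since otherwise the commodity is infeasible or cannot use the cut. Then (3) is the affine hull of $P$. Consequently, a valid inequality that is tight on a facet is, up to (3), a nonnegative multiple of the inequality defining that facet.

### 2.2 $n$-step MIR and $n$-step cutset inequalities

Let $D\in\mathbb R$ and $\alpha_1>\dots>\alpha_n>0$. For $u\in\mathbb R$ put $u^{(0)}=u$ and $u^{(k)}=u^{(k-1)}\bmod\alpha_k$. Assume $D^{(n)}>0$ and the $n$-step MIR conditions

$$\alpha_k\lceil D^{(k-1)}/\alpha_k\rceil\le\alpha_{k-1},\qquad k=2,\dots,n.\tag{4}$$

Let $m_k=D^{(n)}\prod_{l>k}\lceil D^{(l-1)}/\alpha_l\rceil$. If $h$ is the first index with $u^{(h)}\ge D^{(h)}$, the $n$-step MIR function [10] has the value

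$$\mu(u)=\sum_{k<h}m_k\lfloor u^{(k-1)}/\alpha_k\rfloor+m_h\lceil u^{(h-1)}/\alpha_h\rceil.\tag{5}$$

If there is no such index, its value is $\sum_k m_k\lfloor u^{(k-1)}/\alpha_k\rfloor+u^{(n)}$.

Choose $\emptyset\ne K\subseteq Q$ and $S^\pm\subseteq A^\pm$, and put

$$T^\pm=A^\pm\setminus S^\pm,\qquad D=d^K-g(S^+)+g(S^-).$$

The $n$-step cutset inequality [12] is

$$\sum_t\mu(C_t)\,y_t(S^+)+\sum_t\big(C_t+\mu(-C_t)\big)y_t(S^-)+x^K(T^+)-x^K(S^-)\ge\mu(D)-g(S^-).\tag{6}$$

If $S^-=\emptyset$, it is a *flow cutset* inequality. If also $T^+=\emptyset$, it is a *capacity cutset* inequality.

Theorem 2 of [12] states that (6) defines a facet if $|Q|=1$, the sets $S^\pm,T^\pm$ are all nonempty, $\alpha=(C_1,\dots,C_M)$, and

$$D^{(n+2-t)}<C_1-C_t\le C_{n+2-t},\qquad t=2,\dots,n.\tag{7}$$

## 3 Signed $n$-step cutset inequalities

Give each *level* $k=2,\dots,n$ a sign $\varepsilon_k$, and call the level *up* if $\varepsilon_k=1$ and *down* if $\varepsilon_k=-1$. For $1\le k\le n$, let $i(k)$ be the first up level after $k$ and $j(k)$ the first down level after $k$. The value is $\infty$ if there is no such level.

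**Definition 1** *The pair $(\alpha,\varepsilon)$ is* admissible *for $D$ if there are numbers $r_k,\bar r_k>0$ with $r_k+\bar r_k=\alpha_k$ such that*

*(a) $r_1=D\bmod\alpha_1$;*

*(b) $r_1\ge\dots\ge r_n$ and $\bar r_1\ge\dots\ge\bar r_n$;*

*(c) $\delta_k:=(r_k-r_{i(k)})/\alpha_{i(k)}$ is an integer whenever $i(k)<\infty$, and $\bar\delta_k:=(\bar r_k-\bar r_{j(k)})/\alpha_{j(k)}$ is an integer whenever $j(k)<\infty$.*

These numbers are unique: $r_k=r_{k-1}\bmod\alpha_k$ at an up level, and $\bar r_k=\bar r_{k-1}\bmod\alpha_k$ at a down level. For an admissible pair define, for $k=n,\dots,1$,

$$\varphi_k=\begin{cases}r_k,&i(k)=\infty,\\ \delta_km_{i(k)}+\varphi_{i(k)},&\text{otherwise,}\end{cases}\qquad
\bar\varphi_k=\begin{cases}0,&j(k)=\infty,\\ \bar\delta_km_{j(k)}+\bar\varphi_{j(k)},&\text{otherwise,}\end{cases}\qquad m_k=\varphi_k+\bar\varphi_k.\tag{8}$$

By induction, $0<\varphi_k\le r_k$ and $0\le\bar\varphi_k<\bar r_k$, so $0<m_k<\alpha_k$. Put $\gamma=\lfloor D/\alpha_1\rfloor m_1+\varphi_1$.

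A *representation* of $u\in\mathbb R$ is a triple $(z,s,e)\in\mathbb Z^n\times\mathbb R_+\times\mathbb R_+$ such that $\alpha\cdot z+s-e=u$ and $\varepsilon_kz_k\ge0$ for $k\ge2$. Its *price* is $m\cdot z+s$.

We construct representations by a walk. It starts at level 1 with remainder $u$. At level $k$ it subtracts $z_k\alpha_k$ from the remainder. It then moves to $i(k)$ if the new remainder is nonnegative, and to $j(k)$ otherwise. When it reaches $\infty$, the positive and negative parts of the remainder become $s$ and $e$. Unvisited levels have $z_k=0$.

**Definition 2** *(a) The* rounding *of $u$ is the walk that leaves a remainder in $(-\bar r_k,r_k]$ at each visited level $k$. Its price $\mu(u)$ is the* signed $n$-step MIR function*.*

*(b) A* route *is a walk from $u=D$ that leaves the remainder $r_k$ or $-\bar r_k$ at each visited level $k$.*

A route has both choices at every level it visits. After $r_k$ it takes $z_{i(k)}\in\{\delta_k,\delta_k+1\}$, and after $-\bar r_k$ it takes $z_{j(k)}\in\{-\bar\delta_k,-\bar\delta_k-1\}$. By (8) and downward induction, the rest of the route has price $\varphi_k$ in the first case and $-\bar\varphi_k$ in the second. Thus every route is a representation of $D$ of price $\gamma$. Some routes end with $s>0$, and some with $e>0$.

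**Lemma 1** *The rounding of $u$ is a representation of $u$ of least price, and $\mu(u)+\mu(D-u)=\mu(D)=\gamma$. In particular, $\mu$ is subadditive and nondecreasing, $\mu(0)=0$, $\mu(u)\le\max\{u,0\}$, and $\mu(u+\alpha_1)=\mu(u)+m_1$.*

**Proof.** See the Appendix. □

Subadditivity and this symmetry are the classical properties of minimal valid functions, due to Gomory and Johnson [8].

**Theorem 1** *Let $(\alpha,\varepsilon)$ be admissible for $D$, and let $\mu$ be the signed $n$-step MIR function. Then (6) is valid for $P$. We call it a* signed $n$-step cutset inequality*.*

**Proof.** For a feasible point let $w_t^\pm=y_t(S^\pm)$ and

$$s=x^K(T^+)+\sum_{a\in S^-}\big(c_a(y)-x_a^K\big),\qquad e=x^K(T^-)+\sum_{a\in S^+}\big(c_a(y)-x_a^K\big).\tag{9}$$

Then $s,e\ge0$, and summing (3) over $K$ gives

$$C\cdot(w^+-w^-)+s-e=D.\tag{10}$$

By Lemma 1 and (10),
$$\gamma\le\sum_t\big(\mu(C_t)w_t^++\mu(-C_t)w_t^-\big)+\max\{s-e,0\}.$$
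Hence the slack $\Delta$ of (6) satisfies

$$\Delta=\sum_t\big(\mu(C_t)w_t^++\mu(-C_t)w_t^-\big)+s-\gamma\ \ge\ \min\{s,e\}\ \ge\ 0.\tag{11}$$

□

**Special cases.**

- **All levels up.** Here $r_k=D^{(k)}$, and admissibility says exactly that $D^{(n)}>0$ and (4) holds. The recursion (8) gives the numbers $m_k$ of Section 2.2, and the rounding gives (5). We recover the inequalities of [12].
- **All levels down.** This is the previous case with the two sides of the cut interchanged. New inequalities therefore need $n\ge3$.
- **Divisible parameters.** If $\alpha_n\mid\dots\mid\alpha_1$ and $\alpha_n\nmid D$, then every $\varepsilon$ is admissible, with $r_k=D\bmod\alpha_k$.

**Example 1** Take one commodity, $g=0$, $D=35$ and $\alpha=C=(130,50,20)$. Let level 2 be up and level 3 down. Then $r=(35,35,5)$, $\bar r=(95,15,15)$ and $m=(55,35,5)$. The pair is admissible, and (6) reads

$$55y_1(S^+)+35y_2(S^+)+20y_3(S^+)+75y_1(S^-)+40y_2(S^-)+15y_3(S^-)+x(T^+)-x(S^-)\ge35.$$

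By Theorem 2 below, this is a facet whenever $S^+$ and $S^-$ are nonempty.

## 4 Facet-defining signed $n$-step cutset inequalities

Call $(w^+,w^-,s,e)\in\mathbb Z_+^{2M}\times\mathbb R_+^2$ a *profile* if it satisfies (10). A profile is *tight* if $\Delta=0$. By (11), a tight profile has $\min\{s,e\}=0$.

Suppose that every $\alpha_k$ is a module size. We read $z_k>0$ as $z_k$ modules of size $\alpha_k$ in $w^+$, and $z_k<0$ as $|z_k|$ such modules in $w^-$. In the expression for $\Delta$, a representation contributes at most its price. So Lemma 1 and (11) show that the following profiles are tight:

- **(T1)** every route;
- **(T2)** one module of size $C_t$ in $w^\pm$, together with the rounding of $D\mp C_t$, for any $t$ and either sign.

**Lemma 2** *If $\lambda\in\mathbb R^n$ and $\lambda\cdot z$ has the same value on all routes, then $\lambda=0$.*

**Proof.** Otherwise let $k$ be the last index with $\lambda_k\ne0$. Some route visits $k$: for $k\ge2$, choose remainders of sign $\varepsilon_k$ at all earlier levels. Switching the choice at level $k$ changes $z_k$ by one and leaves $z_1,\dots,z_{k-1}$ unchanged. This changes $\lambda\cdot z$. □

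We can now prove the main result.

**Theorem 2** *Let $S^+$ and $S^-$ be nonempty. Let $(\alpha,\varepsilon)$ be admissible for $D$, with every $\alpha_k$ a module size. Then the signed $n$-step cutset inequality (6) defines a facet of $P$ if and only if every $q\in Q\setminus K$ satisfies*

$$(T^+\neq\emptyset\ \text{ or }\ d^q<0)\quad\text{and}\quad(T^-\neq\emptyset\ \text{ or }\ d^q>0).\tag{12}$$

*In particular, it defines a facet if $K=Q$, or if $T^+$ and $T^-$ are both nonempty.*

**Proof.** Let $F$ be the face defined by (6). It is proper, because $\mu(\alpha_1)=m_1>0$ and modules can always be added.

*Necessity.* Let $q\notin K$. By (2) and (9), $s\ge x^q(S^-)$ and $e\ge x^q(S^+)$.

If $T^-=\emptyset$ and $d^q\le0$, then (3) gives $x^q(S^-)\ge x^q(S^+)$. By (11), $x^q(S^+)=0$ on $F$. If $T^+=\emptyset$ and $d^q\ge0$, we obtain $x^q(S^-)=0$ on $F$ in the same way.

In either case a bound $x_a^q\ge0$ is tight on $F$. Such a bound has no capacity term, whereas (6) does. So $F$ is not a facet.

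*Sufficiency.* We build points of $F$ and then determine the equations they satisfy.

*Step 1: standard points.* Take a tight profile, distribute $w^\pm$ arbitrarily over $S^\pm$, and choose $a\in S^+$ and $b\in S^-$. For a large integer $N$, add $N|S^-|$ modules of size $\alpha_1$ to each arc of $S^+$, and $N|S^+|$ such modules to each arc of $S^-$. The profile stays tight, because $\mu(\alpha_1)+\mu(-\alpha_1)=0$.

Let the commodities in $K$ fill all arcs of $S^+\cup S^-$, except for spare capacity $e$ on $a$ and $s$ on $b$. They do not use $T^+\cup T^-$. By (10), $x^K(S^+)-x^K(S^-)=d^K$.

For large $N$ we can write $x^K(S^-)=\sum_{q\in K}h^q$ with $h^q>\max\{0,-d^q\}$. Give commodity $q$ the total flow $h^q$ on $S^-$ and $h^q+d^q$ on $S^+$, using the same proportions on all arcs of a side. Then every $q\in K$ has positive flow on every arc of $S^+\cup S^-$.

By (12), each $q\notin K$ can be routed on $T^+\cup T^-$ alone, with positive flow on each of these arcs. Install more than enough capacity there. The result lies in $F$, and we call it a *standard point*.

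Using routes that end with $e>0$ or $s>0$, we can leave spare capacity on any prescribed arc.

*Step 2: flow coefficients.* Suppose that $\pi\cdot x+\beta\cdot y=\theta$ holds on $F$. Adding modules to $T^+\cup T^-$ keeps a point in $F$, so $\beta$ vanishes on these arcs.

Fix $a_0\in S^+$. If $K\ne Q$, also fix $f\in T^+\cup T^-$, which exists by (12). By adding multiples of (3), we may assume $\pi_{a_0}^q=0$ for $q\in K$ and $\pi_f^q=0$ for $q\notin K$.

A feasible change of flow that preserves $x^K(T^+)-x^K(S^-)$ keeps a point in $F$, so it preserves $\pi\cdot x$. We apply four kinds of small change to standard points.

1. For $q\notin K$, raise the flow of $q$ on an arc with spare capacity and restore (3) on $f$. This gives $\pi^q=0$.
2. For $q\in K$, take spare capacity on $a\in S^+$ and raise $x_a^q$. Restore (3) by lowering the flow on another arc of $S^+$, or by raising it on an arc of $T^-$. This gives $\pi^q=0$ on $S^+\cup T^-$.
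3. For $q\in K$, take spare capacity on $b\in S^-$ and raise $x_b^q$. Restore (3) by lowering the flow on another arc of $S^-$, or by raising it on an arc of $T^+$. This gives a number $\kappa_q$ with $\pi^q=\kappa_q$ on $T^+$ and $\pi^q=-\kappa_q$ on $S^-$.
4. For $q,q'\in K$, replace equal amounts of $q'$ by $q$ on one arc of $S^+$ and one arc of $S^-$. This gives $\kappa_q=\kappa_{q'}$.

After subtracting a multiple of the equation of (6), we may therefore assume $\pi=0$.

*Step 3: capacity coefficients.* Move the distinguished module of a profile (T2) between arcs of the same side. This shows that $\beta_t^a$ has one value $\beta_t^+$ on $S^+$ and one value $\beta_t^-$ on $S^-$. Increasing $N$ shows that the two values for the size $\alpha_1$ sum to zero. Hence $\beta^+\cdot w^++\beta^-\cdot w^-=\theta$ for every tight profile.

On representations, this expression is a linear function of $z$. By (T1) and Lemma 2, that function is zero, and so $\theta=0$. The profiles (T2) now give $\beta_t^\pm=0$ for all $t$.

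Thus every equation valid on $F$ is a combination of (3) and the equation of (6), and $F$ is a facet. □

Theorem 2 removes the requirement $n=M$, condition (7) and the restriction to one commodity from the theorem of [12]. It also drops the requirement that $T^+$ and $T^-$ be nonempty.

We next take $S^-=\emptyset$. Here the module sizes do matter.

**Theorem 3** *Let $S^-=\emptyset$, and let $S^+$ and $T^+$ be nonempty. Let every $\alpha_k$ be a module size, and assume (4) and $D^{(n)}>0$. The $n$-step flow cutset inequality defines a facet of $P$ if and only if*

*(a) $C_1\le\alpha_1\lceil D/\alpha_1\rceil$;*

*(b) $d^q>0$ for all $q\in K$;*

*(c) whenever $g(S^+)=0$ and $D<\alpha_n$, both of the following hold: ($|K|=1$ or $C_M<D$), and ($|S^+|=1$ or $A^-\ne\emptyset$).*

**Proof.** See the Appendix. □

The closest earlier results are the knapsack facets of [4, 9] and Theorem 3 of [12], which treats one commodity and $\alpha=(C_1,\dots,C_n)$. Conditions (a) and (c) show that two degenerate cases must be excluded from the latter theorem. One is $D<0$. The other is $A^-=\emptyset$ together with $g(S^+)=0$, $D<\alpha_n$ and $|S^+|\ge2$.

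**Remark 1** Suppose that the cut is oriented so that $d^K\ge0$, as in [12], and that $S^+=\emptyset$. Then (6) follows from the linear relaxation. Indeed, $s\ge D+C\cdot w^-$, while $\mu(-C_t)\ge-C_t$ and $\gamma\le D$.

The case that remains is that of capacity cutset inequalities.

**Proposition 1** *When $M$ is part of the input, it is NP-hard to decide whether a capacity cutset inequality defines a facet of $P$. This holds for $n=1$, $\alpha_1=C_1$, one commodity, one arc and $g=0$.*

**Proof.** It is NP-complete to decide whether a positive integer $R$ is a nonnegative integer combination of distinct positive integers $v_1,\dots,v_h$ [11]. Put $D=3R\prod_lv_l$ and take the module sizes $D+1,\ D-R,\ v_1,\dots,v_h$. Then $P$ is isomorphic to $\operatorname{conv}\{y\in\mathbb Z_+^{h+2}:C\cdot y\ge D\}$, and the inequality is

$$Dy_1+(D-R)y_2+\sum_lv_ly_{l+2}\ge D.$$

Each variable other than $y_2$ is the only nonzero entry of some tight point. Hence the inequality defines a facet exactly when some tight point has $y_2>0$. Since $2(D-R)>D$, such a point exists exactly when $R$ is a nonnegative integer combination of the $v_l$. □

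The next lemma transfers these results to the whole network. Its "if" part is due to Raack et al. [15] for $g=0$. We include the short argument.

**Lemma 3** *Let $G[U]$ and $G[V\setminus U]$ be strongly connected. An inequality valid for $P$ defines a facet of $Y$ if and only if it defines a facet of $P$.*

**Proof.** Every feasible point on the cut extends to the network by installing enough capacity inside the two sides. So $P$ is the projection of $Y$.

Consider an equation valid on the face of $Y$ defined by the inequality, which we may assume nonempty. Modules can be added to inner arcs, so their coefficients vanish. Flow can be added along inner directed cycles, so the coefficients of each commodity sum to zero on these cycles.

Directed cycles span the cycle space of a strongly connected graph. The inner flow coefficients are therefore differences of node potentials, and can be cancelled using (1). What remains is an equation valid on the corresponding face of $P$.

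The same argument applies to $Y$ itself. Hence the two faces have the same codimension. □

**Corollary 1** *If both sides of the cut are strongly connected, Theorems 2 and 3 hold with $Y$ in place of $P$.*

## 5 Divisible capacity modules

In this section $C_M\mid C_{M-1}\mid\dots\mid C_1$. Let $\mathcal A$ be the set of pairs $(\alpha,\varepsilon)$ in which $\alpha$ is a subsequence of $C$ with $\alpha_n\nmid D$, and $\varepsilon$ is arbitrary. All these pairs are admissible. Consider the set

$$Z=\{(w^+,w^-,s)\in\mathbb Z_+^{2M}\times\mathbb R_+:\ C\cdot(w^+-w^-)+s\ge D\}.$$

**Theorem 4** *The polyhedron $\operatorname{conv}Z$ is described by nonnegativity, the defining inequality of $Z$, and the inequalities*

$$\sum_t\big(\mu(C_t)w_t^++\mu(-C_t)w_t^-\big)+s\ge\gamma,\qquad(\alpha,\varepsilon)\in\mathcal A.\tag{13}$$

**Proof.** Validity follows from (11). The polyhedron is full-dimensional. Take a facet other than the bounds and the defining inequality, and write it as

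$$\sum_tC_t(\sigma_tw_t^+-\tau_tw_t^-)+\sigma_{M+1}s\ge\theta.\tag{14}$$

Put $\tau_{M+1}=0$, and call the left side of (14) the *cost*. The tight points of $Z$ minimize the cost. Every variable is positive at some tight point, and some tight point satisfies the defining inequality strictly.

*Step 1: monotonicity.* In a tight point, a module of size $C_t$ can be replaced by $C_t/C_{t+1}$ modules of the next size on the same side. A module in $w_M^+$ can be replaced by $C_M$ units of $s$, and a module in $w_M^-$ can be deleted. We can also raise $w_1^+$ and $w_1^-$ together. None of these changes lowers the cost, so

$$0=\tau_{M+1}\le\tau_M\le\dots\le\tau_1\le\sigma_1\le\dots\le\sigma_{M+1}.$$

We scale so that $\sigma_{M+1}=1$.

*Step 2: the value function.* Let $\rho_t=D\bmod C_t$ and $\bar\rho_t=C_t-\rho_t$. For $t<M$, the differences $\rho_t-\rho_{t+1}$ and $\bar\rho_t-\bar\rho_{t+1}$ are nonnegative multiples of $C_{t+1}$. Put $p_M=\rho_M$, $\bar p_M=0$, and

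$$p_t=p_{t+1}+(\rho_t-\rho_{t+1})\sigma_{t+1},\qquad\bar p_t=\bar p_{t+1}+(\bar\rho_t-\bar\rho_{t+1})\tau_{t+1}\qquad(t<M).$$

Let $\nu_t=(p_t+\bar p_t)/C_t$ for all $t$.

Let $W_t(u)$ be the least cost of attaining $\sum_{l\ge t}C_l(w_l^+-w_l^-)+s\ge u$ using only these variables. Thus $W_{M+1}(u)=\max\{u,0\}$. We claim that $\tau_t\le\nu_t\le\sigma_t$, and that on the lattice $L_t=D+C_t\mathbb Z$,

$$W_t(u)=\psi_t(u):=\begin{cases}p_t+\sigma_t(u-\rho_t),&u\ge\rho_t,\\-\bar p_t+\tau_t(u+\bar\rho_t),&u\le-\bar\rho_t.\end{cases}\tag{15}$$

We argue for $t=M,\dots,1$. By the previous step of the induction, or directly if $t=M$, the function $W_{t+1}$ is convex on $L_t$. It takes the values $-\bar p_t$ at $-\bar\rho_t$ and $p_t$ at $\rho_t$, and its three slopes are $\tau_{t+1}\le\nu_t\le\sigma_{t+1}$.

At a tight point, let $u=D-\sum_{l\le t}C_l(w_l^+-w_l^-)\in L_t$. The later variables then cost exactly $W_{t+1}(u)$.

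Suppose that $\nu_t>\sigma_t$. If $u\ge\rho_t$, raising $w_t^+$ by one and reoptimizing the later variables lowers the cost. So $u\le-\bar\rho_t<0$ at every tight point.

- If $t=M$, then $s=0$ at every tight point, a contradiction.
- If $t<M$, take a tight point with $w_{t+1}^+\ge1$. Removing one such module gives $W_{t+1}(u-C_{t+1})\le W_{t+1}(u)-\sigma_{t+1}C_{t+1}$. By (15) for $t+1$, this forces $\sigma_{t+1}=\tau_{t+1}$. Hence $\nu_t=\sigma_t$, a contradiction.

Suppose that $\nu_t<\tau_t$. If $u\le-\bar\rho_t$, raising $w_t^-$ by one and reoptimizing lowers the cost. So $u\ge\rho_t$ at every tight point.

- If $t=M$, then $s=u$, so every tight point satisfies the defining inequality with equality, a contradiction.
- If $t<M$, a tight point with $w_{t+1}^-\ge1$ gives $W_{t+1}(u+C_{t+1})\le W_{t+1}(u)+\tau_{t+1}C_{t+1}$. Again $\sigma_{t+1}=\tau_{t+1}$. Hence $\nu_t=\tau_t$, a contradiction.

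Thus $\tau_t\le\nu_t\le\sigma_t$. On $L_t$ we have $\psi_t\le W_{t+1}$, and all slopes of $\psi_t$ lie in $[\tau_t,\sigma_t]$. This gives $W_t\ge\psi_t$. Equality is attained by using modules of size $C_t$ to reach the nearer of $\rho_t$ and $-\bar\rho_t$. The claim follows.

Tight points with $w_1^+\ge1$ and with $w_1^-\ge1$ give, respectively,
$$W_1(D)-W_1(D-C_1)\ge\sigma_1C_1,\qquad W_1(D+C_1)-W_1(D)\le\tau_1C_1.$$
Convexity yields $\sigma_1=\tau_1=\nu_1$. Therefore $\theta=W_1(D)=p_1+\nu_1(D-\rho_1)$.

*Step 3: the coefficients form a vertex.* Let $\Pi$ be the polytope of all $(\sigma_t,\tau_t)_{t=2}^M$ satisfying

$$\tau_{t+1}\le\tau_t\le\nu_t\le\sigma_t\le\sigma_{t+1},\qquad t=2,\dots,M.$$

Complete each point of $\Pi$ by $\sigma_1=\tau_1=\nu_1$ and $\theta=p_1+\nu_1(D-\rho_1)$. The derivation of (15) from these inequalities did not use tight points. So each point of $\Pi$ gives a valid inequality (14), which depends affinely on the point. Our facet must therefore come from a vertex of $\Pi$.

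The number $\nu_t$ is an affine function of the variables with larger index. Their constraints already imply $\tau_{t+1}\le\nu_t\le\sigma_{t+1}$. Thus $\Pi$ is built by repeatedly adding a coordinate between two affine functions, the lower of which never exceeds the upper; compare the deformed products of [1]. Each such step produces the convex hull of the graphs of the two functions. Hence at a vertex

$$\sigma_t\in\{\nu_t,\sigma_{t+1}\},\qquad\tau_t\in\{\nu_t,\tau_{t+1}\}.$$

*Step 4: identification.* Let $t_1$ be the last index with $\sigma_t=\tau_t$. Then $\sigma_t=\tau_t=\nu_{t_1}$ for $t\le t_1$. For $t>t_1$, call $t$ up if $\sigma_t<\sigma_{t+1}$ and down if $\tau_t>\tau_{t+1}$. No index is both. List the up and down indices as $t_2<\dots<t_n$, and put $\alpha_k=C_{t_k}$ with the corresponding signs.

Suppose that $\rho_{t_n}=0$. Then $\nu_{t_n}=0$, so $t_n$ is not down and $\sigma_{t_n}=\tau_{t_n}=0$. It follows that $n=1$ and that (14) is $\sum_{t>t_1}C_tw_t^++s\ge0$. This forces $s=0$ at all tight points, a contradiction. Hence $(\alpha,\varepsilon)\in\mathcal A$, with $r_k=\rho_{t_k}$.

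For $t_k<t\le t_{i(k)}$ we have $\sigma_t=\nu_{t_{i(k)}}$. If $i(k)=\infty$, then $\sigma_t=1$ for all $t>t_k$. The same holds for $\tau$, with $j(k)$ in place of $i(k)$ and $0$ in place of $1$. Comparing with (8) gives
$$p_{t_k}=\varphi_k,\qquad\bar p_{t_k}=\bar\varphi_k,\qquad\nu_{t_k}=m_k/\alpha_k,\qquad\theta=\gamma.$$

If $t\le t_1$, represent $C_t$ by copies of $\alpha_1$. Otherwise use copies of the first up parameter not exceeding $C_t$, or $s$ if there is none. This gives $\mu(C_t)\le\sigma_tC_t$. Likewise, using down parameters or $e$, we get $\mu(-C_t)\le-\tau_tC_t$.

Inequality (13) is valid, and every variable is positive at some tight point of (14). So all these bounds are equalities, and (14) is (13). □

We say that an inequality has *cutset form* for $(K,S^+,S^-)$ if it can be written, with arbitrary real $\beta$ and $\beta_0$, as

$$\sum_{a\in S^+\cup S^-}\sum_t\beta_t^ay_t^a+x^K(T^+)-x^K(S^-)\ge\beta_0.\tag{16}$$

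**Theorem 5** *Let the module sizes be divisible, and let $S^+,S^-,T^+,T^-$ be nonempty. Suppose that the demands $d^q$, $q\in K$, are all nonnegative or all nonpositive.*

*(a) An inequality (16) defines a facet of $P$ if and only if it is the signed $n$-step cutset inequality of a pair in $\mathcal A$.*

*(b) There are at most $(3^M-1)/2$ such facets. If $\rho_t=D\bmod C_t$ and $C_t-\rho_t$ are both strictly decreasing in $t$, and $\rho_M>0$, there are exactly this many. In that case $2^M-1$ of them come from pairs with no down level.*

**Proof.** (a) The "if" part is Theorem 2.

For the converse, we first show that every profile is attained, with any distribution of its modules. Let the commodities in $K$ saturate $S^+\cup S^-$, and put $x^K(T^+)=s$ and $x^K(T^-)=e$. If all $d^q\ge0$, give each $q\in K$ an equal share of the outflow, and an inflow exceeding this share by $d^q$. The nonpositive case is symmetric. Route the other commodities on $T^+\cup T^-$.

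Now rewrite a facet (16) in terms of $y$ and $s$. For each $t$, replace the capacity coefficients on each side by their minimum. By the previous paragraph, the result is valid for $Z$. By Theorem 4, inequality (16) is therefore implied by a nonnegative combination of $y\ge0$, $s\ge0$, $e\ge0$ and signed $n$-step cutset inequalities from $\mathcal A$. The coefficient of $s$ is one, so an inequality of one of the last three kinds has a positive multiplier. That inequality is tight on the facet.

Each of $s=0$ and $e=0$ makes both a flow bound and a capacity constraint tight. These two constraints cannot be tight on a common facet, because only one of them has capacity terms. So a signed $n$-step cutset inequality is tight on the facet. It has the same flow coefficients as (16), and these are not a combination of (3). Hence the two inequalities coincide.

(b) A pair is specified by its first index $t_1$ and by marking each later index as up, down or unused. There are $\sum_{t_1}3^{M-t_1}=(3^M-1)/2$ choices, and $\sum_{t_1}2^{M-t_1}=2^M-1$ of them have no down index.

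Under the additional hypothesis all these choices lie in $\mathcal A$. It remains to show that they give distinct inequalities. Each choice defines a point of $\Pi$. Take $(\sigma_t,\tau_t)$ equal to $(\nu_t,\tau_{t+1})$, $(\sigma_{t+1},\nu_t)$ or $(\sigma_{t+1},\tau_{t+1})$ at up, down and unused indices, respectively, and equal to $(\nu_t,\nu_t)$ for $t\le t_1$. As in Step 4, $\theta=\gamma$, $\mu(C_t)\le\sigma_tC_t$ and $\mu(-C_t)\le-\tau_tC_t$.

Consider the two assignments

$$w_t^+=\frac{\rho_{t-1}-\rho_t}{C_t}\ \ (t\ge2),\ \ s=\rho_M;\qquad\qquad w_t^-=\frac{\bar\rho_{t-1}-\bar\rho_t}{C_t}\ \ (t\ge2),\ \ s=0.$$

Completed with modules of size $C_1$, each gives a point of $Z$ of cost $\theta$. The displayed values of $w_t^\pm$ are positive, so the bounds on $\mu(\pm C_t)$ are equalities for $t\ge2$. Thus the inequality determines the point of $\Pi$.

Finally, the hypothesis puts $\nu_t$ strictly between $\tau_{t+1}$ and $\sigma_{t+1}$ whenever these two differ. So $t_1$ and the marks can be read from the point, as in Step 4. □

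The hypothesis in (b) holds for suitable $D$ whenever all ratios $C_t/C_{t+1}$ are at least 3. An example is $C=(27,9,3)$ with $D=13$.

## 6 Undirected and bidirected MMND

In these models each edge has two opposite arcs, which share the module counts and the pre-installed capacity of the edge. In the bidirected model, the capacity bounds the flow on each arc separately. In the undirected model, it bounds their sum.

Let $S_1$ and $S_2$ be sets of edges of the cut. Let $S^+$ consist of the arcs of $S_1$ entering $U$, and $S^-$ of the arcs of $S_2$ leaving $U$. In (6), read $y_t^a$ and $g_a$ as the quantities of the edge containing $a$. The proof of Theorem 1 shows that (6) is valid in both models.

**Theorem 6** *Let $S_1$ and $S_2$ be nonempty and disjoint. Let $(\alpha,\varepsilon)$ be admissible for $D$, with every $\alpha_k$ a module size.*

*(a) Inequality (6) defines a facet of the bidirected cutset polyhedron.*

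*(b) It defines a facet of the undirected cutset polyhedron if $K=Q$, or if some edge of the cut lies outside $S_1\cup S_2$.*

*If both sides of the cut are connected, these are also facets of the corresponding network design polyhedra.*

**Proof.** We follow the sufficiency proof of Theorem 2. Modules can be added freely to edges outside $S_1\cup S_2$, so $\beta$ vanishes there. Step 3 is unchanged. It remains to check that the standard points exist and that the changes of Step 2 are feasible.

(a) The set $T^+$ contains the arcs opposite to $S^-$, and $T^-$ contains those opposite to $S^+$. Hence (12) holds. At a standard point these arcs carry only commodities outside $K$, in amounts independent of $N$. For large $N$ they have spare capacity, so Steps 1 and 2 apply.

(b) Route the commodities outside $K$, if any, only on edges outside $S_1\cup S_2$, and choose $f$ on such an edge. The arcs opposite to $S^+\cup S^-$ then carry no flow at a standard point. To raise the flow on the arc opposite to $a\in S^+$, use a standard point that leaves $e>0$ on the edge of $a$. For the arc opposite to $b\in S^-$, use one that leaves $s>0$ on the edge of $b$. All changes of Step 2 are then feasible.

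A connected side is strongly connected through its pairs of opposite arcs. The proof of Lemma 3 therefore gives the last statement. □

## 7 Concluding remarks

For parameters chosen among the module sizes, we have characterized the facets among the signed $n$-step cutset inequalities with capacity terms in both directions, and among the $n$-step flow cutset inequalities. Both results hold for directed networks with any number of commodities. For divisible sizes, and under the assumptions of Theorem 5, the signed family contains all facets of cutset form.

We have not described the whole cutset polyhedron, since facets outside the form (16) are not covered. Our conditions for the undirected model are only sufficient. Two further directions are parameters that are not module sizes in the nondivisible case, and the computational value of inequalities with both up and down levels.

## Appendix

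### Proof of Lemma 1

*Step 1: every representation of $D$ has price at least $\gamma$.* For $k<n$, Definition 1 and (8) give

$$(\alpha_k,m_k)=\begin{cases}(\delta_k+1)(\alpha_{k+1},m_{k+1})+(\bar r_k-\bar r_{k+1},\ \bar\varphi_k-\bar\varphi_{k+1}),&k+1\text{ up},\\(\bar\delta_k+1)(\alpha_{k+1},m_{k+1})+(r_k-r_{k+1},\ \varphi_k-\varphi_{k+1}),&k+1\text{ down}.\end{cases}\tag{17}$$

In the first line $j(k)=j(k+1)$. So the last vector is a nonnegative integer multiple of $(\alpha_{j(k)},m_{j(k)})$, or a nonnegative multiple of $(1,0)$ if $j(k)=\infty$. In the second line it is a nonnegative integer multiple of $(\alpha_{i(k)},m_{i(k)})$, or a nonnegative multiple of $(1,1)$ if $i(k)=\infty$.

Define a *$k$-representation* like a representation, but with $z_l=0$ for $l<k$ and with $z_k$ of either sign. We prove by downward induction on $k$ that, for $h\in\mathbb Z$, every $k$-representation of $r_k+h\alpha_k$ has price at least $\varphi_k+hm_k$. The case $k=1$ is the assertion of Step 1. By shifting $z_k$, it suffices to treat $h=0$.

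*Case $z_k\le0$.* Let $i=i(k)$. Then $z_l\le0$ for $k\le l<i$.

If $i=\infty$, then $s\ge r_k-\alpha\cdot z$. The price is at least $r_k+(m-\alpha)\cdot z\ge r_k=\varphi_k$.

If $i<\infty$, eliminate $z_k,\dots,z_{i-1}$ in this order, using (17). For $l<i-1$, eliminating $z_l$ lowers only $z_{l+1}$ and $z_i$. For $l=i-1$, it lowers $z_i$, and either lowers the variable of a later down level or raises $e$. The price does not change. We obtain an $i$-representation of $r_k=r_i+\delta_k\alpha_i$. By induction its price is at least $\varphi_i+\delta_km_i=\varphi_k$.

*Case $z_k\ge1$.* Lower $z_k$ by one. We get a $k$-representation of $-\bar r_k$, and must show that its price is at least $-\bar\varphi_k$. Let $j=j(k)$. Then $z_l\ge0$ for $k\le l<j$.

If $j=\infty$, the price is nonnegative and $\bar\varphi_k=0$.

If $j<\infty$, eliminate $z_k,\dots,z_{j-1}$ using (17). For $l<j-1$, this raises only $z_{l+1}$ and $z_j$. For $l=j-1$, it raises $z_j$, and either the variable of a later up level or $s$. We obtain a $j$-representation of $-\bar r_k=r_j-(\bar\delta_k+1)\alpha_j$ with the same price. By induction this price is at least $\varphi_j-(\bar\delta_k+1)m_j=-\bar\varphi_k$.

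*Step 2: comparison with a route.* Consider the rounding of $u$. If it leaves level $k$ with a remainder in $[0,r_k]$ and $i=i(k)<\infty$, then
$$-r_i\le z_i\alpha_i<r_k+\bar r_i,$$
so $0\le z_i\le\delta_k$. If it leaves level $k$ with a remainder in $(-\bar r_k,0)$ and $j=j(k)<\infty$, then
$$-\bar r_k-r_j<z_j\alpha_j<\bar r_j,$$
so $-\bar\delta_k\le z_j\le0$. If it stops after level $k$, then $s\le r_k$ and $e=0$ in the first case, and $e<\bar r_k$ and $s=0$ in the second. In particular, the rounding is a representation.

Take the route that chooses $r_k$ where the rounding has a nonnegative remainder, and $-\bar r_k$ where it has a negative one. The two walks visit the same levels. By the bounds above, the route minus the rounding is a representation of $D-u$, of price $\gamma-\mu(u)$.

Add this difference to any representation of $u$. By Step 1, that representation has price at least $\mu(u)$. So $\mu$ is the least price, and it is therefore subadditive.

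The routes and Step 1 give $\mu(D)=\gamma$. We have also shown that $\mu(D-u)\le\gamma-\mu(u)$, and subadditivity gives equality. The remaining properties follow directly from the definitions of a representation and of the rounding. □

### Proof of Theorem 3

All levels are up, so $\bar\varphi_k=0$. Put $\hat D=\alpha_1\lceil D/\alpha_1\rceil$, so that $\gamma=\mu(\hat D)$. For $u>0$ the rounding has $z\ge0$, and hence $\mu(u)>0$. Let $F$ be the face defined by the inequality.

*Necessity.* If (a) fails, then $\mu(C_1)=\gamma+\mu(C_1-\hat D)>\gamma$. All terms on the left of (6) are nonnegative, so $y_1^a=0$ on $F$ for $a\in S^+$. But (6) is not equivalent to this bound, because its flow coefficients differ on $S^+$ and $T^+$.

If $d^q\le0$ for some $q\in K$, then $e\ge x^q(A^-)\ge x^q(T^+)$ and $s\ge x^q(T^+)$. By (11), $x^q(T^+)=0$ on $F$. Since (6) has capacity terms, $F$ is not a facet.

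Now assume (a) and (b), and let $g(S^+)=0$ and $D<\alpha_n$. Then $0<D=d^K$ and $C_1=\alpha_1$, and the inequality reads

$$\sum_t\min\{C_t,D\}\,y_t(S^+)+x^K(T^+)\ge D.$$

Suppose that $|K|\ge2$ and $C_M\ge D$. Then the inequality is the sum over $q\in K$ of the valid inequalities $d^q\sum_ty_t(S^+)+x^q(T^+)\ge d^q$.

Suppose that $|S^+|\ge2$ and $A^-=\emptyset$. Then, up to (3), it is the sum over $a\in S^+$ of the valid inequalities $\sum_t\min\{C_t,D\}y_t^a\ge x_a^K$.

In neither case are the summands multiples of the sum up to (3). So (c) is necessary.

*Sufficiency.* By (a), $D>0$, so every route has $z\ge0$.

For each $t$ there is a tight profile with $w^-=0$ that consists of one module $C_t$ and a representation. If $C_t<D$, use (T2). If $D\le C_t\le\hat D$, use the module alone, since $\mu(C_t)=\gamma$ by monotonicity.

Every tight profile with $w^-=0$ is attained, with any distribution of its modules, as follows. We have $s\le D\le d^K$, and the total capacity of $S^+$ is $d^K-s+e$.

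- Spread $s$ evenly over $T^+$.
- Spread $d^K-s$ over $S^+$ in proportion to capacity.
- Split the flow on each arc among the $q\in K$ in proportion to $d^q$.
- Route the other commodities on $T^+\cup A^-$, with positive flow on each of these arcs, and install more than enough capacity there.

If $e>0$, every arc of $S^+$ with positive capacity has spare capacity and carries every $q\in K$. The route with $z_1=\lceil D/\alpha_1\rceil\ge1$ has $e>0$, so we can arrange this on any prescribed arc of $S^+$.

Let $\pi\cdot x+\beta\cdot y=\theta$ hold on $F$. As before, $\beta$ vanishes on $T^+\cup A^-$. For $q\notin K$, normalize $\pi_f^q=0$ for some $f\in T^+$. The first change in Step 2 of the proof of Theorem 2 then gives $\pi^q=0$.

Let $q\in K$. We show that $\pi^q$ can be normalized to zero on $S^+\cup A^-$. If $A^-\ne\emptyset$, raise the flow of $q$ on any arc of $S^+$, chosen to have spare capacity, and on any arc of $A^-$. The two coefficients sum to zero, as required. If $A^-=\emptyset$ and $|S^+|=1$, there is nothing to prove. Otherwise (c) leaves two cases.

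- Some $a_0\in S^+$ has $g_{a_0}>0$. Put the modules of the route above on any other arc $a\in S^+$, and move flow from $a_0$ to $a$.
- We have $D\ge\alpha_n$. Take the route that chooses $r_k$ for $k<n$ and $-\bar r_n$ at level $n$. It has $e>0$, $z_n\ge1$ and $\alpha\cdot z>D\ge\alpha_n$, so it has at least two modules. Place them on any two arcs of $S^+$, and move flow between these arcs.

In both cases $\pi^q$ is constant on $S^+$, so the normalization is possible.

The route that always chooses $r_k$ has $s=r_n>0$. Moving flow within $T^+$ shows that $\pi^q$ has a single value $\kappa_q$ there.

If $|K|\ge2$, there is a tight profile with $0<s<d^K$. The route just used is one, unless $g(S^+)=0$ and $D<\alpha_n$. In that case (c) gives $C_M<D$, and we use one module $C_M$ with $s=D-C_M$. At the resulting point every $q\in K$ uses both $S^+$ and $T^+$. Exchanging two commodities between these sets shows that all $\kappa_q$ are equal.

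After subtracting a multiple of the equation of (6), we have $\pi=0$. Moving a module $C_t$ between arcs shows that $\beta_t^a$ is independent of $a\in S^+$. Lemma 2 shows that the coefficients of the sizes $\alpha_k$ vanish, and so $\theta=0$. The profile containing $C_t$ then gives $\beta_t^a=0$ for every $t$. Hence $F$ is a facet. □
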